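# A Short Proof of the Clamping Theorem for the Fused Lasso

Claude

*Autonomous unpublished manuscript*

Johnson's dynamic programming algorithm for the one-dimensional Fused Lasso rests on one theorem: for strictly concave quadratic data terms, the value functions are concave, differentiable, and piecewise quadratic, and each back-pointer clamps its argument to an interval. We prove this by splitting the one-step objective into two terms that have a common maximizer. The proof uses only one-variable calculus. It needs no subgradients and no check of smoothness at the knots. The same split handles concave differentiable data terms on an interval, provided the criterion is bounded above.

**Key Words:** Dynamic programming; Lipschitz envelope; Total variation denoising; Viterbi.

## 1. INTRODUCTION

The Fused Lasso Signal Approximator (FLSA) of Friedman et al. (2007), with its sparsity penalty set to zero, fits a sequence $\beta_1,\ldots,\beta_N$ by maximizing

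$$L(\beta)=\sum_{k=1}^N e_k(\beta_k)-\lambda\sum_{k=2}^N|\beta_k-\beta_{k-1}|, \tag{1}$$

where $e_k(b)=-(y_k-b)^2/2$ and $\lambda\ge 0$ is the tuning parameter usually written $\lambda_2$. Replacing the $e_k$ by other concave log-likelihoods gives the exponential family version, the EFLSA.

Johnson (2013) computed the FLSA in $O(N)$ operations by a Viterbi recursion. His Theorem 1, which we call the clamping theorem, reduces each back-pointer of that recursion to two numbers. Kolmogorov, Pock, and Rolínek (2016) carried the method to trees and nonsmooth losses. Yu, Chen, and Li (2020) gave a detailed proof for convex losses with asymmetric penalties, and Tibshirani (n.d.) wrote an exposition of the quadratic case.

The direct way to prove the theorem is to solve the one-step maximization in three cases, assemble the optimal value from three pieces, and then verify that the result is concave and differentiable. We work in the opposite order. We first integrate the clamped derivative, which gives a function $F$ that is concave and differentiable by construction. Adding and subtracting $F$ then splits the one-step objective into two terms, each of which can be maximized by inspection. This identifies the back-pointer and the value function together.

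Section 2 states and proves the clamping theorem. Section 3 deduces the correctness and linear running time of the algorithm. Section 4 compares the proof with earlier ones and credits its ingredients, and Section 5 concludes. The Appendix treats the EFLSA.

## 2. THE CLAMPING THEOREM FOR THE FLSA

The recursion starts from $\delta_1=e_1$ and defines, for $k=2,\ldots,N$,

$$\psi_k(b)=\operatorname{argmax}_x\,[\delta_{k-1}(x)-\lambda|b-x|], \tag{2}$$

$$f_k(b)=\max_x\,[\delta_{k-1}(x)-\lambda|b-x|], \tag{3}$$

$$\delta_k(b)=e_k(b)+f_k(b). \tag{4}$$

We write $\wedge$ for minimum, $\vee$ for maximum, and $T(u)=(u\wedge\lambda)\vee(-\lambda)$. "Piecewise" always means finitely many pieces.

**Theorem 1** (Johnson 2013). *Let $\lambda\ge0$, and let every $e_k$ be a quadratic with negative leading coefficient. Then every $\delta_k$ is strictly concave, differentiable, and piecewise quadratic. For $k\ge2$ there are unique points $b_k^-\le b_k^+$ with $\delta_{k-1}'(b_k^-)=\lambda$ and $\delta_{k-1}'(b_k^+)=-\lambda$. The maximizer in (2) exists and is unique, and*

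$$\psi_k(b)=(b\wedge b_k^+)\vee b_k^-,\qquad \delta_k'=e_k'+T(\delta_{k-1}'). \tag{5}$$

*Proof.* We show by induction that $\delta_k'$ exists and is a decreasing, piecewise linear bijection of $\mathbb R$. This gives the three properties of $\delta_k$, and it holds for $k=1$.

Assume it for $\delta=\delta_{k-1}$. Then the points $b_k^-\le b_k^+$ exist and are unique. Fix $b$, and let $p=(b\wedge b_k^+)\vee b_k^-$ be the point of $I=[b_k^-,b_k^+]$ nearest to $b$. Let $F$ be an antiderivative of the continuous function $T(\delta')$, and write

$$\delta(x)-\lambda|b-x|=\big[\delta(x)-F(x)\big]+\big[F(x)-\lambda|b-x|\big]. \tag{6}$$

- The first bracket has derivative $\delta'-T(\delta')$, which is positive to the left of $I$, zero on $I$, and negative to the right. So it attains its maximum $M$ at $p$, and $M$ does not depend on $b$.
- The second bracket is at most $F(b)$, because $|F'|\le\lambda$. It equals $F(b)$ at $p$, because outside $I$ the function $F$ rises toward $I$ at rate exactly $\lambda$.

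Thus $p$ maximizes (6), uniquely so by strict concavity, and $f_k=M+F$. This proves (5). By (5), $\delta_k'$ is a line of negative slope plus a continuous, nonincreasing, piecewise linear function. It is therefore again a decreasing, piecewise linear bijection of $\mathbb R$. ∎

## 3. THE ALGORITHM AND ITS RUNNING TIME

For completeness we derive the algorithm from Theorem 1, under the same assumptions. The arguments in this section are known. The knot count is Johnson's, and the running sum adapts the slope offset of Kolmogorov, Pock, and Rolínek (2016, sec. 4.1).

By (3) and (4), every sequence $\beta$ satisfies

$$\delta_{k-1}(\beta_{k-1})+e_k(\beta_k)-\lambda|\beta_k-\beta_{k-1}|\le\delta_k(\beta_k), \tag{7}$$

with equality exactly when $\beta_{k-1}=\psi_k(\beta_k)$. Chaining these inequalities gives $L(\beta)\le\delta_N(\beta_N)$, with equality exactly when all of them are equalities. The unique maximizer of $L$ is therefore found by solving $\delta_N'(\hat\beta_N)=0$ and setting $\hat\beta_{k-1}=\psi_k(\hat\beta_k)$ for $k=N,\ldots,2$.

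It remains to compute the points $b_k^\pm$. Put $S_k=e_1'+\cdots+e_k'$ and $h_k=\delta_k'-S_k$. Then $h_1=0$, and (5) gives $h_k=T(\delta_{k-1}')-S_{k-1}$. So $h_k$ agrees with $h_{k-1}$ on $[b_k^-,b_k^+]$. It equals $\lambda-S_{k-1}$ to the left of this interval and $-\lambda-S_{k-1}$ to the right. Algorithm 1 stores $h_k$ as a doubly linked list of linear pieces separated by sorted knots.

**Algorithm 1** Forward pass and backtrace for the FLSA.

1. Set $h\leftarrow0$ (one piece, no knots) and $S\leftarrow e_1'$.
2. For $k=2,\ldots,N$:
   - (a) From the left, pass each knot at which $h+S>\lambda$. Solve $h+S=\lambda$ on the piece reached to get $b_k^-$.
   - (b) From the right, pass each knot at which $h+S<-\lambda$. Solve $h+S=-\lambda$ on the piece reached to get $b_k^+$.
   - (c) Cut the list back to $[b_k^-,b_k^+]$. Attach the piece $\lambda-S$ on the left and the piece $-\lambda-S$ on the right.
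   - (d) Set $S\leftarrow S+e_k'$.
3. Scan the list for the zero $\hat\beta_N$ of $h+S$.
4. For $k=N,\ldots,2$, set $\hat\beta_{k-1}\leftarrow(\hat\beta_k\wedge b_k^+)\vee b_k^-$.

In Steps (a) and (b), $h+S=\delta_{k-1}'$ is decreasing. The knots passed are therefore exactly those outside $[b_k^-,b_k^+]$, and Step (c) deletes them. Each iteration creates at most two knots, so at most $2(N-1)$ knots are passed in the whole loop. The remaining work is constant per iteration, and Steps 3 and 4 take linear time. The algorithm thus uses $O(N)$ arithmetic operations and comparisons in the worst case.

## 4. COMPARISONS WITH EARLIER PROOFS

The closest complete argument that we have examined is that of Yu, Chen, and Li (2020, Theorem 1 and Propositions 2 and 3). Their setting is more general, so Table 1 lists only the steps that remain when their proof is specialized to Theorem 1.

**Table 1.** The induction step in the two proofs.

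| Claim | Yu, Chen, and Li (2020) | Section 2 |
|---|---|---|
| The clamp is optimal | Subdifferential sum rule, applied for each of three positions of $b$ | It maximizes both brackets of (6) |
| Formula for $f_k$ | Three pieces, by substitution | $f_k=M+F$ |
| $f_k$ is concave | One-sided derivative of the three-piece formula | By construction of $F$ |
| $f_k$ is differentiable | Separate check at both new knots | By construction of $F$ |

The three regions of the line still appear in our proof, but only to read off the sign of $\delta'-T(\delta')$ and the slope of $F$.

Kolmogorov, Pock, and Rolínek (2016, sec. 4) state the shape of $f_k$, illustrate it with a figure, and leave its verification to the reader. One can also recognize $-f_k$ as the Pasch–Hausdorff envelope of $-\delta_{k-1}$ (Rockafellar and Wets 1998, chap. 9) and quote the subdifferential calculus of infimal convolutions. That route is brief on the page, but the quoted results contain the work. We did not have access to Johnson's online Appendix or to the full proof in Tibshirani's note, and we make no line-by-line comparison with either.

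The ingredients of our proof are familiar. Integrating a clamped derivative is the construction behind the loss of Huber (1964), and Song et al. (2021, Lemma 5.1) use its version for general convex functions to study gradient clipping. Certifying a maximum by splitting the objective into parts with a common maximizer is the agreement principle of message passing (Wainwright, Jaakkola, and Willsky 2005). Our contribution is only to combine the two in (6).

## 5. CONCLUSIONS

The clamping theorem follows from adding and subtracting one function. The back-pointer, the derivative recursion, and the regularity of the value functions all come from the split (6).

Quadratic data terms serve only to make the pieces quadratic, the points $b_k^\pm$ finite, and the maximizer unique. The Appendix drops this assumption and reuses the split. Johnson's results on $L_0$-segmentation and on the behavior of the fit near jumps are separate from the clamping theorem and are not treated here.

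## APPENDIX: THE EFLSA

Let $D$ be a closed interval with nonempty interior, possibly unbounded. Call a function $D\to[-\infty,\infty)$ *regular* if it is continuous in the extended sense, and is finite, concave, and differentiable on the interior of $D$. The Poisson, binomial, and exponential log-likelihoods (the last with positive observations) are regular and bounded above, both in the rate or probability and in its log or logit. Read (3) as a supremum over $x\in D$, and set

$$b_k^-=\sup\{x:\delta_{k-1}'(x)>\lambda\},\qquad b_k^+=\inf\{x:\delta_{k-1}'(x)<-\lambda\}. \tag{8}$$

Here $x$ ranges over the interior of $D$. If a set is empty, we take $b_k^-=\inf D$ or $b_k^+=\sup D$, respectively.

**Theorem A.** *Let $\lambda\ge0$, let every $e_k$ be regular, and let $L$ be bounded above on $D^N$. Then every $\delta_k$ is regular, and for $k\geq 2$ we have $\delta_k'=e_k'+T(\delta_{k-1}')$ on the interior of $D$. For $b\in D$, the point $p=(b\wedge b_k^+)\vee b_k^-$ attains the supremum in (3) if it is finite. If $p$ is infinite, the supremum is not attained.*

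*Proof.* The function $\delta_1=e_1$ is regular. Suppose that $\delta=\delta_{k-1}$ is regular. Then $\delta'$ is continuous and nonincreasing on the interior of $D$. Hence $b_k^-\le b_k^+$, and $\delta'$ exceeds $\lambda$ to the left of $I=[b_k^-,b_k^+]$, lies in $[-\lambda,\lambda]$ on $I$, and is below $-\lambda$ to the right. An antiderivative $F$ of $T(\delta')$ is concave and $\lambda$-Lipschitz, so it extends to a finite regular function on $D$. Put $M=\sup_D(\delta-F)>-\infty$.

If $p$ is finite, the two observations following (6) apply, with continuity covering the endpoints of $D$. So $p$ is a maximizer and $f_k(b)=M+F(b)$.

If $p=+\infty$, then $\delta'>\lambda$ throughout the interior. The first bracket of (6) increases strictly toward $M$, and the second equals its maximum $F(b)$ for all $x\ge b$. Again $f_k(b)=M+F(b)$, but the supremum is not attained. The case $p=-\infty$ is symmetric.

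Finally, take $b$ in the interior of $D$. Unrolling the recursion and setting $\beta_k=\cdots=\beta_N=b$ gives $\delta_k(b)+\sum_{j>k}e_j(b)\le\sup L<\infty$. Thus $M$ is finite, and $\delta_k=e_k+F+M$ is regular with the stated derivative. ∎

Suppose in addition that $L$ attains its maximum, at $\beta^*$. Since $\sup L=\sup\delta_N$, the point $\beta_N^*$ maximizes $\delta_N$, and (7) holds with equality at $\beta^*$ for every $k$. Whether $p$ is finite does not depend on $b$, so Theorem A shows that all the clamps are finite. The backtrace from any maximizer of $\delta_N$ then maximizes $L$.

In Johnson's setting, $e_k=\sum_{i=1}^R y_{ik}v_i$ with $v_1(b)=b$. Constants then lie in the span of the $v_i'$, so each piece of $h_k$ is described by $R$ coefficients. Algorithm 1 carries over, with knots kept only in the interior of $D$. For fixed $R$, the count in Section 3 again gives $O(N)$ steps. Here evaluating a piece counts as one step, as does locating within one piece a point (8) or a maximizer of $\delta_N$.

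## REFERENCES

Friedman, J., Hastie, T., Höfling, H., and Tibshirani, R. (2007), "Pathwise Coordinate Optimization," *Annals of Applied Statistics*, 1, 302–332.

Huber, P. J. (1964), "Robust Estimation of a Location Parameter," *Annals of Mathematical Statistics*, 35, 73–101.

Johnson, N. A. (2013), "A Dynamic Programming Algorithm for the Fused Lasso and $L_0$-Segmentation," *Journal of Computational and Graphical Statistics*, 22, 246–260.

Kolmogorov, V., Pock, T., and Rolínek, M. (2016), "Total Variation on a Tree," *SIAM Journal on Imaging Sciences*, 9, 605–636.

Rockafellar, R. T., and Wets, R. J.-B. (1998), *Variational Analysis*, Berlin: Springer.

Song, S., Steinke, T., Thakkar, O., and Thakurta, A. (2021), "Evading Curse of Dimensionality in Unconstrained Private GLMs via Private Gradient Descent," arXiv:2006.06783.

Tibshirani, R. J. (n.d.), "Dynamic Programming for Total Variation Denoising, Explained," note. Available at *https://www.stat.berkeley.edu/~ryantibs/papers/tvdp.pdf*.

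Wainwright, M. J., Jaakkola, T. S., and Willsky, A. S. (2005), "MAP Estimation via Agreement on Trees: Message-Passing and Linear Programming," *IEEE Transactions on Information Theory*, 51, 3697–3717.

Yu, Z., Chen, X., and Li, X. (2020), "A Dynamic Programming Approach for Generalized Nearly Isotonic Optimization," arXiv:2011.03305.
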